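# Short Proofs for the Knowledge Compilation Map of Quantum States

Claude

*Autonomous unpublished manuscript*

## Abstract

Decision diagrams, matrix product states (MPS) and restricted Boltzmann machines (RBM) all store quantum states in compressed form. In their comparison of these structures, Vinkhuijzen, Coopmans and Laarman proved that fidelity is intractable for RBMs and for the decision diagrams called LIMDDs, assuming the exponential time hypothesis. We replace their chain of reductions by one direct reduction from 3SAT. It gives a stronger conclusion: computing the fidelity of two $n$-qubit LIMDDs, or two RBMs, to $2n$ bits is #P-hard. We also give short proofs of their two other headline results. These are the succinctness relations between the structures, and the fact that MPS is at least as rapid as the diagram SLDD$_\times$ for every operation that takes at least linear time on that diagram.

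## 1 Introduction

A state of $n$ qubits has $2^n$ amplitudes, so classical tools for quantum computing depend on compression. The choice of data structure determines which states fit in memory and which questions about them can be answered quickly. Vinkhuijzen, Coopmans and Laarman (2024; 2026), henceforth VCL, charted this choice for MPS, RBM and three decision diagrams: ADD, SLDD$_\times$ and LIMDD. We use the theorem numbers of their 2024 version.

Their most involved argument shows that fidelity is hard for LIMDD and RBM (VCL, Th. 3). It starts from a parameterized hardness theorem for counting even induced subgraphs (Jerrum and Meeks 2017). It then introduces an intermediate counting problem, recovers lost signs by an inductive algorithm, and builds graph states and Dicke states in both data structures.

In this work, we prove that theorem without any of these steps. We also revisit the other two headline results of the map.

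**Succinctness & Tractability.** Sec. 3 obtains the succinctness relations (VCL, Th. 1) from four states, each with an elementary lower bound. Sec. 4 contains our main result, the #P-hardness of fidelity to $2n$ bits. Given a formula, we let one state say that all occurrences of a variable agree, and the other that every clause has a true literal. Their overlap counts the satisfying assignments.

**Rapidity.** Sec. 5 shows that MPS is at least as rapid as SLDD$_\times$ for operations that take at least linear time on SLDD$_\times$ (VCL, Th. 7). The proof only uses that such a diagram is an MPS with sparse matrices.

The appendices contain complete proofs. Those of the three sections can be read separately, except that App. C uses Lem. 6. We rely on no result of VCL.

## 2 Data Structures for Quantum States

### 2.1 Quantum Information

An $n$-qubit *state* is a nonzero function $\varphi\colon\{0,1\}^n\to\mathbb C$, also written as a vector $|\varphi\rangle$. We do not require unit norm. For a set $S$ of strings, put $|S\rangle=\sum_{x\in S}|x\rangle$. The *fidelity* of two states is

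$$\mathrm{Fid}(\varphi,\psi)=\frac{|\langle\varphi|\psi\rangle|^2}{\langle\varphi|\varphi\rangle\,\langle\psi|\psi\rangle}.$$

As in VCL, the fidelity query asks for *$2n$ bits* of this number. We take this to mean additive error at most $4^{-n}$.

The *Pauli matrices* are $I,X,Y,Z$, where $X|b\rangle=|1-b\rangle$, $Z|b\rangle=(-1)^b|b\rangle$ and $Y=iXZ$. The *graph state* of a graph with edge set $E$ has amplitudes $\prod_{jk\in E}(-1)^{x_jx_k}$. The *Dicke state* of weight $k$ is the sum of all $|x\rangle$ with exactly $k$ ones.

### 2.2 Data Structures

MPS and decision diagrams read the qubits in some order, and we number the qubits accordingly. Complex numbers are stored exactly, and arithmetic on them has unit cost.

**Matrix Product States.** An MPS consists of $D_{j-1}\times D_j$ matrices $A_j^0,A_j^1$ for $1\le j\le n$, with $D_0=D_n=1$. It represents $\varphi(x)=A_1^{x_1}\cdots A_n^{x_n}$. Its size is the number of matrix entries.

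**Restricted Boltzmann Machines.** Call $\mu(x)=c\,t_1^{x_1}\cdots t_n^{x_n}$ a *monomial* if $c,t_1,\dots,t_n$ are nonzero complex numbers. An RBM with $m$ hidden nodes represents

$$\varphi=\mu_0\,(1+\mu_1)\cdots(1+\mu_m)$$

for monomials $\mu_0,\dots,\mu_m$, and has size $n+m+nm$. The usual biases and weights are logarithms of the constants in these monomials. (The usual definition has $c=1$ in $\mu_0$. Any other $c$ costs one more hidden node, with factor $1+(c-1)$.) A pointwise product of RBMs is again an RBM.

**Decision Diagrams.** A diagram has nodes at depths $0,\dots,n$. A root edge enters the only node at depth $0$, and the nodes at depth $n$ are leaves. Every other node has a 0-edge $e_0$ and a 1-edge $e_1$ to the next depth, and represents $|0\rangle|e_0\rangle+|1\rangle|e_1\rangle$. An edge with label $L$ into a node $u$ represents $L|u\rangle$. The size counts nodes, edges and labels.

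- In an **ADD**, all edge labels are $1$ and the leaves hold complex numbers.
- In an **SLDD$_\times$** (or QMDD), edge labels are complex numbers and there is one leaf, with value $1$.
- In a **LIMDD**, edge labels are complex multiples of tensor products of Pauli matrices, again with one leaf of value $1$.

For a fixed order, each kind of diagram has a canonical form that can be computed in polynomial time (Miller and Thornton 2006; Fargier, Marquis and Schmidt 2013; Vinkhuijzen et al. 2023). Our constructions therefore need not produce canonical diagrams.

The *tower* with labels $L_1,\dots,L_n$ has one node per depth, given by

$$|u_j\rangle=|0\rangle|u_{j+1}\rangle+|1\rangle L_j|u_{j+1}\rangle,\qquad |u_{n+1}\rangle=1 .$$

## 3 Succinctness of Quantum Representations

A representation $D$ is *at least as succinct* as $D'$ if every instance of $D'$ has an instance of $D$ for the same state that is at most polynomially larger. We write $D\prec D'$ if this holds and the converse fails. If both directions fail, the two are *incomparable*.

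Table 1 lists the states that give all separations. In it, $\mu(x)=p_1^{x_1}\cdots p_n^{x_n}$ for the first $n$ primes $p_j$.

| State | Polynomial size | Size $2^{\Omega(n)}$ in every order |
|---|---|---|
| $\mu$ | SLDD$_\times$ | ADD |
| $1+\mu$ | MPS, RBM | LIMDD |
| a suitable graph state | LIMDD, RBM | MPS |
| $y\cdot z \bmod 2$, for $y,z\in\{0,1\}^{n/2}$ | ADD (interleaved order) | RBM |

*Table 1: Four separating families of states.*

**Theorem 1.** *We have* MPS $\prec$ SLDD$_\times\prec$ ADD *and* LIMDD $\prec$ SLDD$_\times$. *The representations* MPS, LIMDD *and* RBM *are pairwise incomparable, and* RBM *is incomparable with* SLDD$_\times$ *and* ADD. *The simulations preserve the qubit order, and the lower bounds are exponential in every order.*

## 4 Tractability of Quantum Operations

A query is *tractable* if it can be answered in time polynomial in the size of its operands. The exponential time hypothesis (ETH) says that 3SAT on $v$ variables needs time $2^{\Omega(v)}$ (Impagliazzo and Paturi 2001). It implies $\mathrm P\ne\mathrm{NP}$, so the following theorem contains VCL's Th. 3.

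**Theorem 2 (Main theorem).** *Computing the fidelity of two $n$-qubit states to $2n$ bits is #P-hard, both for two LIMDDs with the same order and for two RBMs. The same holds for the inner product of the normalized states. In particular, neither query is tractable unless $\mathrm P=\mathrm{NP}$, and neither is tractable under ETH.*

The proof is a single reduction with one qubit per occurrence of a literal. The only outside hardness result it uses is that counting the solutions of a 3-CNF formula is #P-hard (Valiant 1979). The consequence under ETH does not even need that.

VCL observe that their argument applies to any data structure that handles graph states and Dicke states. This general form also has a short proof, under the weaker assumption $\mathrm P\neq\mathrm{NP}$. It is not needed for Th. 2.

**Theorem 3.** *Suppose that all $n$-qubit graph states and Dicke states can be constructed in a representation $D$ in time polynomial in $n$. Then computing fidelity on $D$ to $2n$ bits is NP-hard under Turing reductions.*

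## 5 Rapidity of Data Structures

Tractability measures time against the size of the operands, which favors wasteful representations. Rapidity instead compares running times on the same states. We use VCL's extension of the definition of Lai, Liu and Yin (2017).

**Definition (Rapidity).** $D'$ is *at least as rapid* as $D$ for an operation $OP$ if, for every algorithm $ALG$ for $OP$ on $D$, there are an algorithm $ALG'$ for $OP$ on $D'$ and a polynomial $p$ with the following property. For every input $\alpha$ of $ALG$, some input $\alpha'$ of $ALG'$ represents the same states and satisfies
$$\mathit{time}(ALG',\alpha')\le p(\mathit{time}(ALG,\alpha)).$$

An operation takes a fixed number of states and returns a number or a state. Following VCL, we fix the qubit order and take SLDD$_\times$ operands to be canonical.

**Theorem 4.** *Let $OP$ be an operation that requires time $\Omega(s)$ on SLDD$_\times$ operands of total size $s$. Then MPS is at least as rapid as SLDD$_\times$ for $OP$.*

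The hypothesis is VCL's condition A1, and we do not need their condition A2. The definition requires $ALG'$ to be correct on every MPS, but fast on only one MPS per state. We choose the MPS that spells out the diagram, from which the diagram can be read off again.

VCL's conversion algorithm gives more than the definition asks, because it also performs well on other MPS. We recover this guarantee separately.

**Proposition 5.** *Any MPS can be converted to the canonical SLDD$_\times$ of its state in time polynomial in the sizes of the two. Hence, in Th. 4, $ALG'$ can be made to run in time $\mathrm{poly}(s'+t)$ on all MPS operands. Here $s'$ is their total size and $t$ is the time $ALG$ takes on the corresponding diagrams.*

## 6 Related Work

Darwiche and Marquis (2002) introduced knowledge compilation maps. The results reproved here are due to VCL. We keep their translation from diagrams to MPS and their use of the inner product function. Our state $1+\mu$ is a real version of their state $|\mathrm{Sum}\rangle$. In Th. 3, we keep their overlap identity and their idea of adding isolated vertices, but we add these vertices once and thereby avoid the induction.

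Splitting a formula into a clause part and a consistency part is a classical device for branching programs with different variable orders; see Fortune, Hopcroft and Schmidt (1978). Our observation is that LIMDDs and RBMs can hold both parts, with LIMDDs doing so in a single order. Towers for affine spaces and graph states come from Vinkhuijzen et al. (2023). Hidden nodes for parity checks and graph states appear in Deng, Li and Das Sarma (2017) and in Gao and Duan (2017). Jiang et al. (2024) prove a related #P-hardness result, for overlaps of Gaussian states with MPS or stabilizer states.

Quist et al. (2026) generalize LIMDDs by allowing phase rotations of order $q$, with or without $X$. Their Table 1 lists fidelity and inner product as hard for even $q$ and open otherwise. The diagrams in our reduction use no operator other than $X$, so Th. 2 covers their families with $X$ for every $q$.

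The rank formula for graph states is from Hein, Eisert and Briegel (2004). For the RBM lower bound, VCL cite Martens et al. (2013), who study real weights. We treat complex weights directly, by a rectangle count of the kind used for equality oracles (Chattopadhyay, Lovett and Vinyals 2019) and hyperplane covers (Diamond and Yehudayoff 2022).

Crosswhite and Bacon (2008) identify MPS with weighted automata, and Onaka et al. (2025) compare them with binary decision diagrams. From this viewpoint, Prop. 5 is a form of weighted determinization (Mohri 1997).

## 7 Discussion

Fidelity is hard for LIMDDs and RBMs because both can express constraints on a few neighboring qubits as well as equalities between distant ones. Any representation in which the two states of App. B.1 can be built in polynomial time inherits Th. 2.

That theorem concerns exponentially small error and says nothing about estimating fidelity to a constant error. We have not reproved the other entries of VCL's tractability table, their general theorems on rapidity, or their rapidity relations among the three diagrams.

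## A Proofs of Sec. 3

**Proof of Th. 1.** Lem. 6 gives the simulations, and Lem. 7 gives Table 1. By Lem. 6, a lower bound for MPS or LIMDD also applies to SLDD$_\times$ and ADD, and an upper bound for ADD applies to all three of the others.

Rows 1, 2 and 3 therefore make the relations SLDD$_\times\prec$ ADD, MPS $\prec$ SLDD$_\times$ and LIMDD $\prec$ SLDD$_\times$ strict, respectively. Rows 2 and 3 show that MPS and LIMDD are incomparable. They also show that no other representation in the theorem is at least as succinct as RBM. Row 4 shows that RBM is not at least as succinct as any of the others. ∎

**Lemma 6.** *In polynomial time and without changing the order, an ADD can be turned into an SLDD$_\times$, and an SLDD$_\times$ into a LIMDD or an MPS. Each row of each matrix of this MPS has at most one nonzero entry.*

*Proof.* For the first conversion, move the leaf values onto the incoming edges and merge the leaves. For the second, read a scalar as a multiple of the identity.

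For the third, index the rows of $A_j^b$ by the nodes at depth $j-1$ and its columns by the nodes at depth $j$. In row $u$, put the label of the $b$-edge of $u$ in the column of its target, and zeros elsewhere. Multiply $A_1^0$ and $A_1^1$ by the root label. Then $A_1^{x_1}\cdots A_n^{x_n}$ is the product of the labels on the path selected by $x$. ∎

**Lemma 7.** *The bounds in Table 1 hold.*

*Proof.* **Row 1.** The tower with labels $L_j=p_j$ represents $\mu$. Since $\mu$ is injective, an ADD needs $2^n$ leaves.

**Row 2.** The state $1+\mu$ is an RBM with one hidden node. It is also a small MPS, since
$$1+\mu(x)=(1,1)\prod_j\mathrm{diag}(1,p_j^{x_j})\,(1,1)^T .$$

Now take a LIMDD for it, in any order. Pauli matrices send basis vectors to multiples of basis vectors. By induction on the depth, fixing all qubits but the last therefore leaves a vector $\lambda P|u\rangle$, where $P$ is a Pauli matrix and $u$ is a node at depth $n-1$. The ratio of the larger to the smaller modulus of its two entries depends only on $u$.

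For our state, these vectors are $(1+w,\,1+pw)$, where $p$ is the prime of the last qubit and $w$ takes $2^{n-1}$ distinct positive values. The ratio $(1+pw)/(1+w)$ is strictly increasing in $w$. So there are at least $2^{n-1}$ nodes.

**Row 3.** A graph state is the tower in which $L_j$ applies $Z$ to the later neighbors of vertex $j$. It is also an RBM with one hidden node per edge, because for bits $a,b$,
$$(-1)^{ab}=\frac{i^{a+b}}{1+i}\,\bigl(1+i(-1)^{a+b}\bigr).$$

Let $n=2h$ and $h=4r$ with $r\ge2$, and take a uniformly random graph. For a fixed split of the vertices into halves, the adjacency matrix $B\in\mathbb F_2^{h\times h}$ between the halves is uniform. A matrix of rank at most $r$ is a product of an $h\times r$ and an $r\times h$ matrix. Thus $\operatorname{rank}B\le r$ has probability at most $2^{2hr-h^2}=2^{-h^2/2}$. There are at most $2^{2h}<2^{h^2/2}$ splits, so some graph has $\operatorname{rank}B>r$ for all of them.

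Take an MPS for this graph state, and arrange the amplitudes in a matrix indexed by the first half $y$ and the second half $z$ of its order. This matrix has rank at most $D_h$. Up to signs of rows and columns, it equals $\bigl((-1)^{y^TBz}\bigr)_{y,z}$, which has $2^{\operatorname{rank}B}$ mutually orthogonal rows. Hence $D_h>2^{n/8}$.

**Row 4.** Let $n=2h$. In the order $y_1,z_1,y_2,z_2,\dots$, an ADD only has to remember the current parity and the last bit, so four nodes per depth suffice.

The function has at least $2^{2h-1}$ zeros. In an RBM for it, each zero is a zero of some hidden factor $1+f(y)g(z)$, where $f,g$ are monomials. The zero set of this factor is the union over $c\ne0$ of the rectangles $U_c\times V_c$, where $U_c=f^{-1}(c)$ and $V_c=g^{-1}(-1/c)$. We have $y\cdot z=0$ in $\mathbb F_2$ on each rectangle, so the spans of $U_c$ and $V_c$ are orthogonal and $|U_c||V_c|\le2^h$. The sets $U_c$ are disjoint, as are the sets $V_c$. The factor therefore has at most

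$$\sum_c|U_c||V_c|\le2^{h/2}\sum_c\sqrt{|U_c||V_c|}\le2^{h/2}\sum_c\frac{|U_c|+|V_c|}{2}\le2^{3h/2}$$

zeros. So there are at least $2^{h/2-1}$ hidden nodes. ∎

## B Proofs of Sec. 4

### B.1 Fidelity is hard for LIMDD and RBM

**Proof of Th. 2.** Take a 3-CNF formula with $m$ clauses, in which $v$ variables occur, and let $N$ be its number of satisfying assignments. By repeating literals and clauses, we may assume that every clause has three literals and that $m\ge6$. Let $n=3m$, and list the literals clause by clause as $\ell_1,\dots,\ell_n$. Define

$$\mathcal C=\bigl\{(\ell_1(a),\dots,\ell_n(a)):a\in\{0,1\}^v\bigr\},\qquad \mathcal S=\bigl(\{0,1\}^3\setminus\{000\}\bigr)^m .$$

Then $|\mathcal C|=2^v$, $|\mathcal S|=7^m$ and $|\mathcal C\cap\mathcal S|=N$. The states $|\mathcal C\rangle$ and $|\mathcal S\rangle$ thus have fidelity

$$\frac{N^2}{2^v7^m}.$$

The denominator is at most $8^m7^m=(7/8)^m4^n<4^n/2$. Multiplying a $2n$-bit estimate by it and rounding therefore gives $N^2$. Likewise, the normalized inner product $N/\sqrt{2^v7^m}$ gives $N$. It remains to construct the two states in polynomial time.

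**As LIMDDs.** For $|\mathcal S\rangle$, use at most two nodes per depth to remember whether the current clause has seen a $1$. The edge that completes a block $000$ has label $0$, and all other edges have the identity label.

For $|\mathcal C\rangle$, use a tower. If position $j$ is the first occurrence of its variable, let $L_j$ apply $X$ to all later occurrences of that variable. Otherwise let $L_j=0$. This tower chooses a bit freely at each first occurrence and copies it to the later ones. The root label applies $X$ to the positions of the negative literals.

**As RBMs.** For $|\mathcal C\rangle$, take one factor
$$1\pm(-1)^{x_j+x_k}$$
for each pair $j<k$ of occurrences of the same variable. Use $+$ if $\ell_j=\ell_k$ and $-$ otherwise. The factor is $2$ when $x_j,x_k$ are consistent and $0$ when they are not.

For $|\mathcal S\rangle$, let $s$ be the sum of the three bits of a clause, and take the three factors

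$$\bigl(1-i^s\bigr)\bigl(1-(-i)^s\bigr)\Bigl(1-\tfrac13(-1)^s\Bigr)=\begin{cases}0&\text{if }s=0,\\ 8/3&\text{if }s=1,2,3.\end{cases}$$

Every factor is one plus a monomial. The two products are therefore RBMs for nonzero multiples of $|\mathcal C\rangle$ and $|\mathcal S\rangle$. ∎

The construction uses only a fixed finite set of constants, so it is also polynomial in the bit model. All norms are known, so the operands can be normalized if that is required.

### B.2 Graph states and Dicke states

**Proof of Th. 3.** For a graph $G$ on $n\ge2$ vertices, let $e(S)$ count the edges inside a vertex set $S$, and put
$$W_G(t)=\sum_S(-1)^{e(S)}t^{|S|}.$$

*Fidelity queries determine $W_G$.* Add isolated vertices to obtain a graph $G'$ on $n'=2n^2$ vertices, and let $z_k$ be the coefficient of $t^k$ in $W_{G'}$. For $k\le n$, a random $k$-set meets the original vertices with probability at most $kn/n'\le1/2$. At least half of the $k$-sets thus contain no edge, so $z_k\ge0$.

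The graph state of $G'$ and the Dicke state of weight $k$ have fidelity $z_k^2/\bigl(2^{n'}\binom{n'}k\bigr)$. The denominator is below $4^{n'}/2$, so rounding gives $z_k^2$ and hence $z_k$. We now know $W_{G'}=(1+t)^{n'-n}W_G$ modulo $t^{n+1}$, and power series division gives $W_G$.

*Computing $W_G$ is NP-hard.* Let $H$ have $v$ vertices and $m$ edges, and let $c(S)$ be the number of edges of $H$ cut by $S$. Computing $c^*=\max_Sc(S)$ is NP-hard (Garey, Johnson and Stockmeyer 1976). Form $G$ by replacing each edge of $H$ with $r=v+1$ paths of length two. Summing over the midpoints gives

$$W_G(t)=\sum_{S\subseteq V(H)}t^{|S|}(1-t)^{r\,c(S)}(1+t)^{r(m-c(S))}.$$

The maximum cuts contribute $(1+t)^{r(m-c^*)}(1-t)^{rc^*}Q(t)$, where $Q=\sum_{c(S)=c^*}t^{|S|}$ is nonzero and has degree below $r$. All other terms are divisible by $(1+t)^{r(m-c^*+1)}$. So if $-1$ has multiplicity $d$ as a root of $W_G$, then $\lfloor d/r\rfloor=m-c^*$. ∎

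## C Proofs of Sec. 5

**Proof of Th. 4.** Write $T(\alpha)$ for the MPS that Lem. 6 assigns to a diagram $\alpha$. Call an MPS *deterministic* if each row of each of its matrices has at most one nonzero entry, as is the case for $T(\alpha)$. Any deterministic MPS can be read as an SLDD$_\times$ in polynomial time. Row indices become nodes, nonzero entries become edges, and zero rows become edges with label $0$.

Given $ALG$, let $ALG'$ do the following.

1. Turn each operand into a diagram. Use the reading above if the operand is deterministic, and list all its amplitudes in a decision tree otherwise.
2. Bring the diagrams into canonical form and run $ALG$.
3. Return the result, after applying $T$ if it is a diagram.

This algorithm is correct on all inputs. Suppose $ALG$ takes time $t$ on $(\alpha_1,\dots,\alpha_c)$, and run $ALG'$ on $(T(\alpha_1),\dots,T(\alpha_c))$. By canonicity, it calls $ALG$ on $(\alpha_1,\dots,\alpha_c)$. These operands have size $O(t)$ by hypothesis, and so does the output of $ALG$. Every step therefore takes time polynomial in $t$. ∎

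**Proof of Prop. 5.** Let $F_j$ be the matrix with columns $A_{j+1}^{x_{j+1}}\cdots A_n^{x_n}$, one for each suffix. Fixing the first $j$ qubits leaves the subfunction $rF_j$, where $r=A_1^{x_1}\cdots A_j^{x_j}$ is a row vector. The matrices $\Gamma_j=F_jF_j^\dagger$ can be computed in polynomial time from

$$\Gamma_n=1,\qquad\Gamma_{j-1}=\sum_{b=0}^1A_j^b\,\Gamma_j\,(A_j^b)^\dagger .$$

For every row vector $w$ we have $w\Gamma_jw^\dagger=\|wF_j\|^2$, so $wF_j=0$ if and only if $w\Gamma_j=0$. Hence $rF_j=\lambda r'F_j$ if and only if $r\Gamma_j=\lambda r'\Gamma_j$.

We build the diagram from the top. A node at depth $j$ is a row vector $r$ and represents $rF_j$. Start with the root $(1)$ at depth $0$ and the leaf $(1)$ at depth $n$. For each node $r$ at depth $j-1$ and each bit $b$, put $w=rA_j^b$ and define the $b$-edge of $r$ as follows.

- If $w\Gamma_j=0$, give it label $0$ and any target at depth $j$.
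- Otherwise, if $w\Gamma_j=\lambda r'\Gamma_j$ for an existing node $r'$ at depth $j$, send it to $r'$ with label $\lambda$.
- Otherwise, create the node $w$ and send the edge there with label $1$.

In each case the edge represents $wF_j$, so the diagram is correct. The nodes at each depth represent pairwise non-proportional nonzero subfunctions, up to scalars, so every SLDD$_\times$ for the state has at least as many nodes. The work is polynomial in this number and the size of the MPS, as is the final passage to canonical form. Using this conversion in step 1 of $ALG'$ proves the second claim. ∎
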